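# Arbitrary distributions from a harmonic trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A harmonic trap has just enough parameters to set a mean and a covariance. We ask which distributions it can prepare when it acts, without feedback, on an overdamped system in a fixed $C^2$ energy landscape. We allow any duration, any trap center, and stiffness of any size and sign. In two or more dimensions, every distribution can be steered arbitrarily close to every other if and only if the landscape is not quadratic. The same holds in one dimension under a growth condition whose exponent is sharp. A single bump far below the thermal energy is enough, because nested sweeping motions amplify it without bound. For one-dimensional tilted periodic or localized landscapes, positive stiffness suffices. By contrast, on a one-dimensional quartic double well, a Gaussian cannot be split into three arbitrarily sharp peaks.

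*Introduction.*—An optical or magnetic trap offers few controls, while the distribution of the molecule it holds has infinitely many degrees of freedom. Optimal-transport protocols reach a prescribed distribution by reshaping the entire potential [1], and limited-control protocols usually prescribe only the final control parameters [2]. Blaber and Sivak [3] showed that the $d(d+3)/2$ parameters of a strong harmonic trap can prescribe the final distribution on an arbitrary landscape, within a Gaussian approximation. Their protocols compensate for the landscape. Here we ask what the same trap can reach if it exploits the landscape instead.

Earlier controllability results for Fokker–Planck equations use drifts that can be shaped in space [4], or use a scalar control and work near equilibrium [5]. The idea that quadratic controls and one nonlinearity might suffice comes from quantum control [6]. The closest results concern noise-free flows. Extending work of Cai and Duan [7], Cai and Tai [8] determined which fields $\psi$ let the flows of $\pm\psi$ and of affine fields approximate every orientation-preserving diffeomorphism. Reference [9] treats the transport of measures by affine-invariant families of flows.

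A thermal system differs in two ways: the landscape cannot be reversed, and it cannot be scaled up relative to the noise. Rescaling space changes the width of a bump but leaves its height in units of $k_{\rm B}T$ unchanged.

In this letter we show that, for $d\ge2$, neither difficulty restricts the reachable distributions. The main new step amplifies a weak landscape. A potential swept repeatedly past a Brownian particle is known to induce a drift [10]. We show that the induced drift can itself be swept, and that this iteration never saturates. We then treat the rotary motor of Ref. [3] using only positive stiffness, and prove two obstructions peculiar to one dimension.

*Harmonic control.*—With the thermal energy and diffusion coefficient set to one, the position $X_t\in\mathbb R^d$ obeys

$$dX_t=-[\nabla V(X_t)+K_t(X_t-\lambda_t)]\,dt+\sqrt2\,dB_t, \tag{1}$$

for landscape $V\in C^2(\mathbb R^d)$ and Brownian motion $B$. A *protocol* is a deterministic, piecewise-constant choice of center $\lambda_t$ and symmetric stiffness $K_t$ over a finite duration.

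A probability distribution $\nu$ is *reachable* from $\mu$ if it is a weak limit of final distributions of protocols started from $\mu$. Exploding trajectories, if any, are discarded, so their probability must vanish in this limit. The landscape is *universal* if every $\nu$ is reachable from every $\mu$.

**Theorem 1.** *Let $V\in C^2(\mathbb R^d)$. If $d=1$, assume also that for some constants $k$, $C$, and $0\le\alpha<1$,*

$$|V'(x)-V'(y)-k(x-y)|\le C(1+|x-y|^\alpha)\quad\text{for all }x,y. \tag{2}$$

*Then $V$ is universal if and only if it is not a polynomial of degree at most two. In that case, targets with a density can also be approached in total variation.*

Quadratic landscapes preserve Gaussians, which proves necessity.

The total-variation claim follows from weak reachability. Suppose $\nu_n\to\nu$ weakly, and hold any fixed trap for a further time $\epsilon$. By Girsanov's theorem, its transition kernel differs from the heat kernel $H_\epsilon$ by $o(1)$ in total variation as $\epsilon\to0$, uniformly for starting points in compact sets. The $\nu_n$ are tight, and $\nu_nH_\epsilon\to\nu H_\epsilon$ in total variation by Scheffé's lemma. Finally, $\nu H_\epsilon\to\nu$ in total variation when $\nu$ has a density.

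To prove sufficiency, we enlarge the set of permitted operations, following the saturation method of geometric control [11], as also used in Refs. [7,8]. Fix $\mu$, and let $\mathcal R$ be the set of nonnegative measures dominated by vague limits of final distributions. This set is vaguely compact, and its probability measures are exactly the reachable distributions.

Call a transition kernel *available* if it maps $\mathcal R$ into itself. A protocol's kernel $P$ is available, because $Pg$ is lower semicontinuous for every continuous, compactly supported $g\ge0$. Compositions of available kernels are available. By Fatou's lemma, so is any $P$ for which available kernels $P_n$ satisfy

$$\liminf_n P_ng(x)\ge Pg(x)$$

for all such $g$ and each $x$. Thus limits need only be checked at each starting point separately.

For $\theta\ge0$ and locally Lipschitz $b$, call the pair $(\theta,b)$ available if the kernels of $dX=b\,dt+\sqrt{2\theta}\,dB$ are available for all durations. We use three rules.

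- **(R1)** Available pairs form a convex cone, closed under $\theta_n\to\theta$ and locally uniform convergence $b_n\to b$.
- **(R2)** The smooth fields $f$ for which both $(0,\pm f)$ are available form a Lie algebra $\mathcal L$ containing all affine fields. Orientation-preserving affine maps and their limits are available.
- **(R3)** If $(\theta,b)$ is available, so is $(\theta,\,sO^\top b(a+sO\,\cdot))$ for $a\in\mathbb R^d$, $s>0$, and $O\in SO(d)$.

In (R1), positive multiples rescale time and sums come from rapid alternation. Write the noise as a time-changed Brownian path, which converges uniformly in each limit considered. Grönwall's inequality then gives convergence on every path for which the limiting solution exists.

In (R2), brackets come from the usual commutator of four flows. Dividing $(1,-\nabla V-nK(x-\lambda))$ by $n\to\infty$ gives $(0,-K(x-\lambda))$. These fields and their brackets span all affine fields. Rule (R3) follows by conjugating with an affine map and rescaling time.

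Call a potential $U$ available if $(1,-\nabla U)$ is. We may therefore add quadratics to $U$, replace it by $U(a+sO\,\cdot)$, and average such copies. Sending $s\to0$ shows that free diffusion $(1,0)$ is available. Contracting to a point gives $\delta_0\in\mathcal R$.

We also record a *relaxation argument*. If $(1,b)$ is available for every smooth $b$, then every distribution is reachable. Indeed, take $b=\nabla\ln p$ for a finite mixture $p$ of Gaussians with a common covariance, and let the system equilibrate. Such mixtures are weakly dense.

To compare the anharmonicity with the thermal energy, let $u_s$ be the uniform probability density on $[-s,s]^d$, and set

$$\phi_s=u_{s/2}*u_{s/4}*\cdots,\qquad V_s=V*\phi_s .$$

The density $\phi_s$ (Rvachev's function) is smooth, even, and supported in $[-s,s]^d$, and $\phi_{2s}=u_s*\phi_s$. In one dimension $\phi_1(0)=1$. For dyadic $s\in2^{\mathbb Z}$, define

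$$A(a,s)=s^3|\nabla^3V_s(a)|\le Cs^2\sup_{|x-a|_\infty\le s}|\nabla^2V(x)|. \tag{3}$$

Here and below, $C$ may change from line to line. The proof divides according to whether $A$ is bounded.

*Strong anharmonicity.*—Suppose $A$ is unbounded, and first let $d\ge2$.

Start at a point where $A(a,s)\ge n$. Whenever some $a'$ with $|a'-a|_\infty\le2s$ has $A(a',s/2)>A(a,s)$, move to $(a',s/2)$. This procedure stops: otherwise the centers stay bounded while $s\to0$, contradicting (3).

At the final point put $M=A(a,s)\ge n$ and $U(y)=V_s(a+sy)$. Then $U$ is available and $|\nabla^3U(0)|=M$. Since $V_s=u_{s/2}*V_{s/2}$, the stopping condition gives $|\nabla^4U|\le CM$ on $[-1,1]^d$.

Subtract from $U(M^{-1/4}y)$ its Taylor polynomial of degree two, and divide the resulting pair by $M^{1/4}$. Along a subsequence $n\to\infty$, we obtain an available pair $(0,-\nabla c)$ with $c$ a nonzero homogeneous cubic.

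Since $c$ is odd, its average over $SO(d)$ vanishes. Hence

$$-c=\lim_{N}\frac1{|N|}\int_{SO(d)\setminus N}c\circ O\;dO$$

as the neighborhood $N$ shrinks to the identity. Both signs are therefore available, so $\nabla c\in\mathcal L$.

The noise is now gone, and we can use a bracket computation of the kind in Ref. [8]. The cubic is not constant on the unit sphere, so after a rotation $\partial_2c(e_1)\ne0$. Thus $\nabla c$ contains the monomial field $x_1^2\partial_2$. Monomial fields are joint eigenvectors of the operators $[x_i\partial_i,\cdot\,]$, and no other quadratic monomial field has the same eigenvalues. It follows that $x_1^2\partial_2\in\mathcal L$. Moreover,

$$\big[[x_2\partial_1,x_1^2\partial_2],\,x_1^n\partial_2\big]=-(n+2)\,x_1^{n+1}\partial_2 .$$

By induction and rotation, every shear $x_j\mapsto x_j+q(x_i)$ with $i\ne j$ is available for polynomial $q$. Pointwise limits extend this to step functions $q$.

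Take a finitely supported target whose atoms have distinct second coordinates. Diffuse from $\delta_0$ and project onto the first axis. One shear gives $x_2$ its target distribution. Project onto the second axis, and set each other coordinate by a shear depending on $x_2$. Such targets are dense, so $V$ is universal.

One dimension has no rotations to reverse the sign. We use the following lemma instead.

**Lemma 1.** *Let $d=1$. Suppose $(0,f)$ is available for a non-affine $f\in C^2$ such that $R\|f''*\phi_R\|_\infty\to0$ along dyadic $R\to\infty$. Then every distribution is reachable.*

*Proof.* Let $\psi\in C_c^\infty$. The function $\psi+2\|\psi\|_\infty R\phi_R$ is nonnegative for large $R$, so its convolution with $f$ is available at zero noise. Modulo affine functions, $Rf*\phi_R\to0$ locally uniformly. Applying this to $\pm\psi$ gives $h=f*\psi\in\mathcal L$.

Choose $\psi$ with $h''\not\equiv0$. Since $h''*\phi_R\to0$ uniformly, $h$ is not a polynomial. As in Ref. [12], $n$th difference quotients of $h(a+sx)$ at $s=0^+$ give $h^{(n)}(a)x^n\in\mathcal L$ for every $a$ and $n$. Thus $\mathcal L$ contains all polynomials, and hence all smooth fields. Add free diffusion and apply the relaxation argument. ∎

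Under (2), the quantity $A_*(s)=\sup_aA(a,s)$ is at most $Cs(1+s^\alpha)$. Fix $\gamma\in(1+\alpha,2)$. Given $S$ with $A_*(S)\ge n$, choose a dyadic $s$ maximizing $A_*(s)\min(s/S,S/s)^\gamma$. Then $M=A_*(s)\ge n$, and

$$A_*(2^js)\le2^{\gamma|j|}M\qquad(j\in\mathbb Z).$$

Choose $a$ with $A(a,s)\ge M/2$. Let $f_n(y)$ be $-sV_s'(a+sy)/M$ minus its affine Taylor polynomial at zero. The pair $(1/M,f_n)$ is available, and for dyadic $R\ge1$,

$$|f_n''(0)|\ge\tfrac12,\qquad \|f_n''\|_\infty\le1,\qquad \|f_n'''\|_\infty\le C,\qquad \|f_n''*\phi_R\|_\infty\le R^{\gamma-3}.$$

By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^2$ to a field satisfying Lemma 1. This proves Theorem 1 when $A$ is unbounded.

*Weak anharmonicity.*—Now suppose $A$ is bounded, as it is for a compactly supported bump or a tilted sinusoid. We first construct an available force that decays at infinity.

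Since $u_s$ is even,

$$\|\nabla V_{2s}-\nabla V_s\|_\infty\le Cs^2\|\nabla^3V_s\|_\infty\le C/s .$$

So $\nabla V_s$ converges as $s\to\infty$ to a gradient field with vanishing second derivatives. After subtracting the corresponding quadratic from $V$, we have $\|\nabla V_s\|_\infty\le C/s$ for all dyadic $s$.

For $\eta\in C_c^\infty$, write $\eta_r=r^{-d}\eta(\cdot/r)$. Take a dyadic $S\in[r,2r)$ and expand

$$\nabla V=\nabla V_S+\sum_{s<S}(\nabla V_s-u_s*\nabla V_s).$$

Using $\|\eta_r-u_s*\eta_r\|_1\le C_\eta(s/r)^2$ in each term gives

$$\|\eta_r*\nabla V\|_\infty\le C_\eta/r\qquad(r>0). \tag{4}$$

Let $U(y)$ be the average of $V(a+sOy)$ over $O\in SO(d)$ and over $s$ with a smooth density supported in $(1,2)$. This potential is available. Its radial derivative has the form $\int z\cdot\nabla V(a+|y|z)\eta(z)\,dz$, where for $d=1$ the function $\eta$ depends on the sign of $y$. Hence (4) gives

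$$|\nabla U(y)|\le C/(1+|y|). \tag{5}$$

We can choose $a$ so that $U$ is not constant. For $d=1$, take $V'(a)\ne0$. For $d\ge2$, take $\Delta V(a)\ne0$. Such a point exists, since for harmonic $V$ the mean-value property and (4) would force $\nabla V=0$. In either case $b_0(x)=-\partial_1U(xe_1)$ is not identically zero.

Next we restrict this force to a single line. Write $x=(x_1,x_\perp)$. Let $Q_t^b$ be the kernel that freezes $x_\perp$ and, for time $t$, runs

$$dX_1=b(X_1)\,\mathbf 1_{\{x_\perp=0\}}\,dt+\sqrt2\,dB .$$

For $d=1$ the indicator equals one. Let $\mathcal B$ be the set of bounded, locally Lipschitz $b:\mathbb R\to\mathbb R$ for which every $Q_t^b$ is available.

We claim that $b_0\in\mathcal B$. For $d=1$ this is immediate. For $d\ge2$, multiply $x_\perp$ by $ke^{kt}$, run the potential $U+k|x_\perp|^2/2$ for time $t$, and divide $x_\perp$ by $k$. At time $u$ of the run,

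$$X_\perp(u)=ke^{k(t-u)}x_\perp+\zeta_u,\qquad \mathbb E|\zeta_u|\le Ck^{-1/2}.$$

As $k\to\infty$, the final transverse position tends to $x_\perp$. During the run, $|X_\perp|$ tends in probability to zero if $x_\perp=0$, and to infinity otherwise. By (5) and Grönwall's inequality, the limiting kernel is $Q_t^{b_0}$.

The arguments for (R1) and (R3) show that $\mathcal B$ is convex and closed under locally uniform limits that are bounded and locally Lipschitz. It is invariant under translations and under

$$(D_sb)(x)=s\,b(sx).$$

Sending $s\to0$ gives $0\in\mathcal B$.

*Amplification by sweeping.*—Call $b$ *localized* if $|b(x)|\le C/(1+|x|)$. In this section $\phi=\phi_1$ is one dimensional and $\delta$ is the Dirac mass at zero.

**Lemma 2.** *Let $b\in\mathcal B$ be localized and nonzero. Suppose $D_{s_n}b\to\omega$ in the sense of generalized functions, with $s_n\to\infty$. Then there are $m_-<0<m_+$ such that $(\omega+m_\pm\delta)*\phi\in\mathcal B$.*

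For integrable $b$ we have $\omega=(\int b)\,\delta$. The lemma then says that sweeping can strictly increase or decrease the total potential drop.

*Proof.* Define

$$w(z)=\int_0^\infty\exp\Big(-u+\int_z^{z+u}b\Big)du,\qquad g=w-1,\qquad \chi(z)=\int_0^zg .$$

The inner integral is bounded in absolute value both by $C\ln(2+u)$ and by $Cu(1+u)/(1+|z|)$. Therefore

$$|g(z)|\le\frac{C}{1+|z|},\qquad |\chi(z)-\chi(z')|\le C\ln(2+|z-z'|), \tag{6}$$

and $w$ is bounded above and away from zero. Integration by parts gives $w'+(b-1)w=-1$. Two equivalent forms of this equation are

$$\chi''+(b-1)\chi'=-b,\qquad g=b+(\ln w)'+\frac{g^2}{w}. \tag{7}$$

Since $\ln w$ is bounded and vanishes at infinity, $D_s[(\ln w)']\to0$. Thus

$$D_{s_n}g\to\omega+m_+\delta,\qquad m_+=\int\frac{g^2}{w}>0. \tag{8}$$

The inequality is strict because $g\equiv0$ would imply $b\equiv0$.

Put $c_s=(D_sg)*\phi$ and $c=(\omega+m_+\delta)*\phi$. By (8) and the tail bound in (6), $c_{s_n}\to c$ uniformly, and $c$ is bounded and Lipschitz.

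Now take $s=s_n$ and $t_j=j/s$. Let $a_j$ be independent offsets with density $\phi_{1/2}$, independent of $B$; we remove this randomness below. For $t_j\le t<t_{j+1}$, sweep the drift $D_sb$ across a unit interval:

$$a(t)=a_j-\tfrac12+s(t-t_j),\qquad Z=s[Y-a(t)],\qquad dY=s\,b(Z)\,dt+\sqrt2\,dB .$$

Within a sweep, Itô's formula and (7) give

$$d\big[Y+\chi(Z)/s\big]=\sqrt2\,[1+g(Z)]\,dB . \tag{9}$$

The following estimates are uniform in $j$, in the starting point, and in $t\in[t_j,t_{j+1}]$, with left limits taken at the right endpoint.

Directly from the equation for $Y$, we have $|Y_t-Y_{t_j}|\le\|b\|_\infty+\sqrt2|B_t-B_{t_j}|$. By (6), the increment of $\chi(Z)$ then has $L^2$ norm $O(\ln s)$. Equation (9) improves the first bound to

$$\mathbb E|Y_t-Y_{t_j}|^2\le C/s .$$

The offset $a_j$ has a bounded density and is independent of $Y_{t_j}$. So for each fixed $t$, outside an event of probability $O(s^{-1/8})$,

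$$|Y_t-Y_{t_j}|\le s^{-1/4},\qquad |Y_{t_j}-a(t)|\ge2s^{-1/8}.$$

When these inequalities hold, (6) gives

$$|g(Z_t)|\le Cs^{-7/8},\qquad \big|\chi(Z_t)-\chi\big(s[Y_{t_j}-a(t)]\big)\big|\le Cs^{-1/8}.$$

On the exceptional event, we use that $g$ is bounded and that the last difference has $L^2$ norm $O(\ln s)$. Integrating (9) over one sweep therefore yields

$$Y_{t_{j+1}}-Y_{t_j}=\frac{\xi_j+e_j}{s}+\sqrt2\int_{t_j}^{t_{j+1}}[1+g(Z)]\,dB, \tag{10}$$

where $\mathbb E|e_j|\to0$, $\mathbb E\,g(Z_t)^2\to0$, and

$$\xi_j=\int_{-1/2}^{1/2}(D_sg)(Y_{t_j}-a_j+x)\,dx,\qquad |\xi_j|\le C\ln s .$$

Because $u_{1/2}*\phi_{1/2}=\phi$, the mean of $\xi_j$ given the earlier sweeps is $c_s(Y_{t_j})$. Over a fixed duration, the martingale $s^{-1}\sum_j[\xi_j-c_s(Y_{t_j})]$ has variance $O(s^{-1}\ln^2s)$. Summing (10) gives

$$Y_{t_j}=Y_0+\frac1s\sum_{i<j}c(Y_{t_i})+\sqrt2\,B_{t_j}+o(1)$$

in $L^1$, uniformly on bounded time intervals. The discrete Grönwall inequality now gives $\mathbb E|Y_t-Y_t^c|\to0$, where $Y^c$ has drift $c$ and the same starting point and noise.

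To remove the randomness, fix $\nu\in\mathcal R$ and integrate this error over the part of $\nu$ on the axis. For each $n$, some deterministic choice of offsets has error no larger than the average. The resulting kernel is available, as one sees by approximating $a(t)$ with step functions. Off the axis it already agrees with $Q_t^c$. Hence $\nu Q_t^c\in\mathcal R$, and $c\in\mathcal B$.

Sweeping leftward is the mirror image of this calculation applied to $-b(-x)$. It gives $m_-<0$. ∎

**Lemma 3.** *If $\mathcal B$ contains a nonzero localized $b$, then for some sign $\sigma=\pm1$ it contains every bounded, locally Lipschitz $h$ with $\sigma h\ge0$.*

*Proof.* It suffices to find $c_n\in\mathcal B$ and $M_n\to\infty$ with $c_n/M_n\to\sigma\phi$ locally uniformly. Mixing with zero then gives $M\sigma\phi\in\mathcal B$ for every $M>0$. Convex combinations of translates and dilates of these functions approximate $h$.

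Put $m(s)=\int_{-s}^sb$ and $\vartheta_s(x)=sx\,b(sx)$, so that $\|\vartheta_s\|_\infty\le C$. For a test function $\psi$,

$$\int\psi\,D_sb=m(s)\psi(0)+\int\vartheta_s(x)\,\frac{\psi(x)-\psi(0)\mathbf 1_{\{|x|\le1\}}}{x}\,dx . \tag{11}$$

If $m(s)$ is unbounded, take $c_n=(D_{s_n}b)*\phi$ and $M_n=|m(s_n)|$ along a suitable sequence $s_n\to\infty$.

Otherwise, (11) and weak-star compactness in $L^\infty$ place all the $D_sb$ in a compact metrizable set of generalized functions. The limit points of $D_{2^n}b$ form a nonempty compact set, which $D_2$ maps continuously into itself. Birkhoff's recurrence theorem states that a continuous self-map of a compact metric space has a recurrent point [13]. Thus some limit point $\omega$ satisfies $D_{r_n}\omega\to\omega$ with $r_n\to\infty$.

Set $b_m=(\omega+m\delta)*\phi$ and $I=\{m\in\mathbb R:b_m\in\mathcal B\}$. The set $I$ is a closed interval, and Lemma 2 shows that it has positive length. Each $b_m$ is localized, because $|\omega|\le C/|x|$ away from zero. By recurrence,

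$$D_{r_n}b_m=(D_{r_n}\omega+m\delta)*D_{r_n}\phi\;\longrightarrow\;\omega+m\delta .$$

Applying Lemma 2 to $b_m$ shows that every $m\in I$ with $b_m\not\equiv0$ is an interior point of $I$. At most one $m$ has $b_m\equiv0$, so $I$ cannot have two finite endpoints. Take $c_n=b_{m_n}$ with $m_n\in I$ tending to $+\infty$ or to $-\infty$. ∎

We can now finish Theorem 1. For distributions on the axis, alternating with translations adds any constant to the drift. Lemma 3 therefore supplies all bounded smooth drifts along the axis, and limits supply all smooth drifts. By the relaxation argument, every distribution on the axis is reachable. This settles $d=1$.

For $d\ge2$, first prepare atoms on the axis with the desired weights. Taking the constant drift $b=\sigma\ell/t$ in $Q_t^b$ and sending $t\to0$ slides the axis along itself by $\sigma\ell$, while fixing every other point. After conjugation by rigid motions, any line can be slid in either direction. Move the atoms one at a time to distinct targets off the axis, each along two lines that avoid the other atoms. Such targets are dense, so Theorem 1 is proved. ∎

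*Rotary motor.*—The protocols above may invert the trap. For the tilted sinusoid used in Ref. [3] to model ATP synthase, this is unnecessary at every nonzero barrier height.

**Theorem 2.** *Let $d=1$ and $V\in C^2$, with $V'$ nonconstant. Suppose that $V'$ is periodic, or that it differs from a constant by a localized function. Then $V$ is universal using only protocols with $K_t>0$.*

*Proof.* Define $\mathcal R^+$ as before, using only positive stiffness. Limits of these protocols provide contractions, translations, and uniform forces. A uniform force cancels the tilt, so we may assume that $V$ is periodic or that $V'$ is localized.

Let $\mathcal R^\infty$ consist of the measures all of whose dilates lie in $\mathcal R^+$. This set is closed, is closed under domination, contains $\delta_0$, and is invariant under increasing affine maps. Rules (R1)–(R3) therefore hold with $\mathcal R^\infty$ in place of $\mathcal R$.

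Any limit of positive-stiffness dynamics viewed in the coordinate $x/s_n$, with $s_n\to\infty$, preserves $\mathcal R^\infty$. To obtain the $r$-fold dilate of the outcome, start from the $s_n$-fold dilate of the initial measure, run the dynamics, and contract by $r/s_n$.

In the localized case, take $b=-V'$. The proof of Lemma 3 uses its initial $b$ only through switching among translates of $D_{s_n}b$ and zero, with $s_n\to\infty$. Zero is itself a limit of distant translates. These are large-scale limits of the kind just described, so Lemma 3 holds for $\mathcal R^\infty$. Adding constant drifts and relaxing proves universality.

In the periodic case, let $v(F)$ be the steady mean velocity under a uniform force $F$. It is smooth, with $v(0)=0$ and $|v(F)-F|\le\|V'\|_\infty$. For $F>0$, Stratonovich's formula [14] and Jensen's inequality give

$$\frac1{v(F)}=\int_0^\infty e^{-Fu}\big\langle e^{V(x+u)-V(x)}\big\rangle_x\,du>\frac1F,$$

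where $\langle\cdot\rangle_x$ averages over a period.

By the Fredholm alternative, the equation

$$\chi_{xx}+(F-V')\chi_x=v(F)-F+V'$$

has a mean-zero solution periodic in $x$ and smooth in $F$. Hold the trap at $\lambda=0$ and $K=1/s$. While $X/s$ stays bounded, Itô's formula gives

$$d[X+\chi(X,-X/s)]=[v(-X/s)+O(1/s)]\,dt+O(1)\,dB .$$

Hence $X_{st}/s$ converges to the solution of $\dot y=v(-y)$. So $(0,f)$ is available for $\mathcal R^\infty$, where $f(y)=v(-y)+y$. This field is bounded and nonconstant, and $\|f''*\phi_R\|_\infty\le C/R^2$.

Free diffusion is available too: with the trap off, $X_{s^2t}/s$ converges to Brownian motion with diffusion coefficient $(\langle e^V\rangle_x\langle e^{-V}\rangle_x)^{-1}>0$ [15]. The proof of Lemma 1 now applies to $\mathcal R^\infty$. ∎

*One-dimensional obstructions.*—Condition (2) cannot simply be dropped. Part (a) below shows that Theorem 1 fails for $\alpha=1$, and part (b) covers every confining quartic double well.

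**Theorem 3.** *Let $d=1$, allow stiffness of either sign, and start from a point or a Gaussian.*

*(a) If $V''$ is bounded, nondecreasing, and nonconstant, the reachable distributions are exactly those of $h(Z)$, with $Z$ standard normal and $h:\mathbb R\to\mathbb R$ concave and nondecreasing.*

*(b) If $V\in C^4$ and $V''$ is convex and bounded below, no reachable distribution has an atom with positive probability on both sides of it.*

*Proof of (a).* Every drift in (1) is concave and Lipschitz. A sufficiently small Euler step is therefore increasing in the position and jointly concave in the position and noise. The endpoint of the Euler scheme is a concave function of a Gaussian vector, so its superlevel sets are convex.

Let $\Gamma$ be standard Gaussian measure and $\Phi$ the normal distribution function. Ehrhard's inequality [16] states that $\Phi^{-1}\circ\Gamma$ is concave under Minkowski interpolation of nonempty convex sets. Applied to the superlevel sets, it shows that the endpoint's quantile function composed with $\Phi$ is concave. This property survives weak limits, which proves necessity.

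Conversely, put $k_\pm=V''(\pm\infty)$. As $s\to\infty$, the available pairs $(s^{-2},-V'(sy)/s)$ converge to $(0,-k_-y-(k_+-k_-)y_+)$, where $y_+=\max(y,0)$. Hence $(0,-(y-a)_+)$ is available for every $a$. Its flows $y\mapsto\min\{y,\,a+e^{-t}(y-a)\}$, together with affine maps, generate all increasing concave piecewise-linear maps. Their pointwise limits include every $h$ in the statement. ∎

*Proof of (b).* Gaussians are reachable from a point, so it suffices to start from a point. We use the distortion bounds for maps with nonpositive Schwarzian derivative, an idea from interval dynamics [17].

Fix a protocol on $[0,T]$. Let $\varphi_t$ be its noise-free flow from time $t$ to time $T$. The range $J_t$ of $\varphi_t$ is an interval that grows with $t$. The drift has nonpositive third derivative, so the composition rule for the Schwarzian

$$\mathcal S\varphi=\varphi'''/\varphi'-\tfrac32(\varphi''/\varphi')^2$$

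gives $\mathcal S\varphi_t\le0$.

Set $\psi_t=(\varphi_t'\circ\varphi_t^{-1})^{1/2}$. Since $\mathcal S\varphi_t=(2\psi_t^3\psi_t'')\circ\varphi_t$, the function $\psi_t$ is positive and concave on $J_t$. The process $Y_t=\varphi_t(X_t)$ ends at $X_T$ and obeys

$$dY=2\psi_t^3\psi_t'\,dt+\sqrt2\,\psi_t^2\,dB .$$

Let $t_0=\inf\{t:[-\frac12,\frac12]\subset J_t\}$. For $t>t_0$, concavity and positivity imply, throughout $J_t$,

$$\psi_t(y)\le(1+2|y|)\psi_t(0),\qquad \operatorname{sgn}(y)\,\psi_t'(y)\le2\psi_t(0). \tag{12}$$

For $|y|\le\frac14$ they also give $\psi_t(y)\ge\psi_t(0)/2$ and $|\psi_t'(y)|\le6\psi_t(0)$. Define the deterministic clock $\tau(t)=\int_{t_0}^t\psi_u(0)^4\,du$.

Let $\eta$ be smooth and nondecreasing, equal to zero below $\frac12$ and one above $\frac34$. Itô's formula and (12) give

$$\mathbb P(\pm X_T>\tfrac34)\le\mathbb E\,\eta(\pm Y_{t_0})+C\tau(T).$$

One of the two expectations vanishes. If $t_0=0$, this holds because $Y_0$ is deterministic. If $t_0>0$, it holds at every earlier time by the definition of $t_0$, and hence at $t_0$ by continuity. So if both probabilities exceed $\epsilon$, then $\tau(T)\ge\epsilon/C$.

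On $|y|<\frac14$, the density of $Y$ satisfies

$$\partial_tp=\partial_y(\psi_t^4\,\partial_yp+2\psi_t^3\psi_t'\,p).$$

In the clock $\tau$, this equation is uniformly parabolic, with coefficient bounds independent of the protocol. The local boundedness theorem for such equations [18] bounds a nonnegative solution on a smaller cylinder with the same final time by a constant times its integral over the full cylinder. Since $\int p\,dy\le1$, we obtain $p(y,T)\le C_\epsilon$ for $|y|\le\frac18$.

Suppose a reachable distribution had an atom with probability on both sides. An affine map would place the atom at zero and some probability greater than $\epsilon>0$ beyond each of $\pm1$. The approximating distributions would then have uniformly bounded densities near zero, a contradiction. ∎

*Discussion.*—Counting control parameters does not determine which distributions a trap can prepare. In two or more dimensions, the only obstruction is an exactly quadratic landscape. In particular, the quartic double well, which is not universal on the line, becomes universal when the trap can couple it to one freely diffusing coordinate. A complete classification in one dimension beyond condition (2) remains open.

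Reachability does not imply speed. Suppose the landscape force differs from that of a quadratic by at most $F_{\max}$, and the initial distribution is Gaussian. Girsanov's theorem then places the final distribution within relative entropy $F_{\max}^2\Delta t/4$ of a Gaussian, for every protocol of duration $\Delta t$. Reaching a fixed non-Gaussian target to a fixed, sufficiently small error thus takes a time at least of order $F_{\max}^{-2}$.

Our protocols use nested limits, and we give no upper bound on their duration, stiffness, or dissipation. The results do show that the minimum-dissipation problem with a constrained final distribution is feasible, to any tolerance, for every target on a universal landscape. Its value for non-Gaussian targets would measure the thermodynamic cost of using a harmonic trap in place of full control.

**References**

[1] E. Aurell, C. Mejía-Monasterio, and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).

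[2] A. Zhong and M. R. DeWeese, arXiv:2205.08662.

[3] S. Blaber and D. A. Sivak, Phys. Rev. E **106**, L022103 (2022).

[4] K. Elamvazhuthi, H. Kuiper, and S. Berman, arXiv:1703.07306; M. Duprez and P. Lissy, arXiv:1909.02831.

[5] F. Alabau-Boussouira, P. Cannarsa, and C. Urbani, arXiv:2303.04465.

[6] S. Lloyd and S. L. Braunstein, Phys. Rev. Lett. **82**, 1784 (1999); P. T. Grochowski, H. Pichler, C. A. Regal, and O. Romero-Isart, Quantum **9**, 1824 (2025).

[7] Y. Cai and Y. Duan, arXiv:2510.03676.

[8] Y. Cai and X.-C. Tai, arXiv:2612.39034.

[9] A. Álvarez-López, J. Cheng, L. Zhang, and Q. Li, arXiv:2611.04207.

[10] L. P. Faucheux, G. Stolovitzky, and A. Libchaber, Phys. Rev. E **51**, 5239 (1995); K. M. Jansons and G. D. Lythe, Phys. Rev. Lett. **81**, 3136 (1998).

[11] V. Jurdjevic and I. Kupka, Math. Ann. **272**, 361 (1985).

[12] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, Neural Networks **6**, 861 (1993).

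[13] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory* (Princeton University Press, 1981), Chap. 1.

[14] P. Reimann, Phys. Rep. **361**, 57 (2002).

[15] S. Lifson and J. L. Jackson, J. Chem. Phys. **36**, 2410 (1962); A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures* (North-Holland, 1978), Chap. 3.

[16] A. Ehrhard, Math. Scand. **53**, 281 (1983).

[17] W. de Melo and S. van Strien, *One-Dimensional Dynamics* (Springer, 1993).

[18] D. G. Aronson and J. Serrin, Arch. Ration. Mech. Anal. **25**, 81 (1967); G. M. Lieberman, *Second Order Parabolic Differential Equations* (World Scientific, 1996), Chap. VI.
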